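\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newcommand{\X}{\oplus}
\newcommand{\UP}{\textup{\textsf{UP}}}
\newcommand{\vars}{\operatorname{vars}}
\newcommand{\cnf}{\operatorname{cnf}}
\newcommand{\used}{\operatorname{used}}
\newcommand{\base}{\operatorname{base}}
\newcommand{\wired}{\operatorname{wired}}
\newcommand{\PExpl}{\mathit{Expl}_{\oplus}}
\newcommand{\Sum}{\Sigma}
\newcommand{\orpart}{\phi_{\textup{or}}}
\newcommand{\KW}[1]{\textsf{\footnotesize #1}}

\begin{document}

\title{Parity Explanations without Occurrence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Parity explanations let a clause learning SAT solver extract linear consequences from plain unit propagation on xor-clauses. With freely chosen assumptions and propagation steps, one such explanation was known to refute any unsatisfiable conjunction of xor-clauses in which no variable occurs more than three times. This paper removes the occurrence bound in the same model: one explanation of a linear-size derivation always suffices. The derivation may derive a variable that has also been assumed. It is proven that, unless xor-clauses are learned, forbidding this makes resolution with parity explanations exponentially weaker, already for ternary xor-clauses and four occurrences per variable. Finally, on a conjunction of xor-clauses of rank $r$, greedy propagation that learns and keeps the parity explanation of each conflict terminates within $r+1$ conflicts under every fixed decision order. In the worst case this bound is tight up to a factor of three.
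\end{abstract}

\section{Introduction}

Conflict-driven clause learning (CDCL) solvers produce resolution proofs~\cite{BKS}, and so they need exponential time on the CNF translations of some parity (xor) constraints~\cite{Urquhart}. The DPLL(XOR) framework~\cite{LJN10} leaves such constraints to a separate xor-reasoning module. A module based on Gauss--Jordan elimination is complete but has to maintain a matrix, whereas a module based on unit propagation is cheap but weak.

Laitinen, Junttila, and Niemel\"a~\cite{LJN12} showed that unit propagation becomes much stronger when its derivations are analyzed with \emph{parity explanations}, in which a literal used an even number of times cancels. Their main theorem says that one parity explanation refutes any unsatisfiable formula obtained from a parity graph. In these formulas every variable occurs twice. They later extended the theorem to three occurrences per variable~\cite{LJN13}. In both results the assumptions and propagation steps are chosen nondeterministically.

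In this paper we determine what happens beyond three occurrences. We first prove that, in the same model, one parity explanation refutes \emph{every} unsatisfiable conjunction of xor-clauses, and that one explanation can replace any clause supplied by a Gauss--Jordan module (Thm.~\ref{Thm:One}). Our derivations use a freedom that the definition in~\cite{LJN12} allows but a solver with one reason per variable lacks: a variable can be both assumed and derived. We then show that this freedom is needed. Without it, and without xor-clause learning, four occurrences per variable can force refutations of length $2^{\Omega(n)}$ on $n$ variables, even if arbitrarily many explanations are combined by resolution (Thm.~\ref{Thm:Lower} and Cor.~\ref{Cor:Lower}).

Xor-clause learning removes this obstacle. For our hard formulas one learned xor-clause is enough (Thm.~\ref{Thm:OneLearned}). For an arbitrary conjunction of xor-clauses of rank $r$, ordinary greedy propagation with learning needs at most $r+1$ conflicts, provided that the decisions follow a fixed but arbitrary variable order and the learned xor-clauses are kept (Thm.~\ref{Thm:Greedy}). With one reason per variable, $(r+1)/3$ explanations can be necessary (Thm.~\ref{Thm:Tight}). The appendix contains the proofs of the theorems and of Lemma~\ref{Lem:Stop}.

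\textbf{Related work.}
The closest result is Thm.~3 of~\cite{LJN13}, the three-occurrence theorem mentioned above; Thm.~\ref{Thm:One} extends it. That paper also notes that its nondeterministic choices may be unavailable under greedy propagation, and studies that case experimentally. Solvers that carry out Gaussian or Gauss--Jordan elimination explicitly are described in~\cite{SNC,LJN12b}. Beame and Sun~\cite{BS} recently gave a CDCL algorithm that, with nondeterministic decisions and restarts, polynomially simulates resolution over parities. It branches on parity equations and applies linear algebra during propagation, whereas we branch on variables and use unit propagation only.

Several of our tools are borrowed. Propagation along a spanning tree comes from~\cite{LJN12}. The tree we need is a spanning hypertree as studied in~\cite{FKK}; we give a direct existence proof for our case. Stopping sets come from the analysis of iterative decoding~\cite{Di}. Our random substitution adapts the restriction argument of Alekhnovich and Razborov for xor-substituted formulas (see~\cite{BenSasson}). Eliminating variables by learning from conflicts under a fixed order is the idea behind conflict resolution for linear inequalities~\cite{KTV}.

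\section{Preliminaries}
\label{Sec:Prelim}

As in~\cite{LJN13}, we write an \emph{xor-clause} as an equation $x_1\X\dots\X x_k\equiv b$ with distinct variables and $b\in\{0,1\}$. It is \emph{ternary} if $k=3$. The literals $x$ and $\neg x$ are identified with $x\equiv1$ and $x\equiv0$, and $\top$ and $\bot$ stand for $0\equiv0$ and $0\equiv1$. The sum $C+D$ is formed by adding both sides modulo~2, and $\Sum S$ is the sum of a set $S$ of xor-clauses, with $\Sum\emptyset=\top$.

Conjunctions are treated as sets. Throughout, $\phi$ is a finite set of xor-clauses, each having at least one variable. We write $\|\phi\|$ for its total number of variable occurrences. Its \emph{rank} is the rank of its coefficient matrix over $\mathbb{F}_2$.

An \emph{assignment} $A$ is a consistent set of literals. It \emph{falsifies} $C$ if it assigns all variables of $C$ and makes $C$ false. A linear system is unsatisfiable exactly when $\bot$ is in its span, and hence
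\begin{equation}\label{Eq:Unsat}
\phi\land A\text{ is unsatisfiable}\iff A\text{ falsifies }\Sum S\text{ for some }S\subseteq\phi .
\end{equation}

An \emph{or-clause} is a disjunction of literals. The set $\cnf(C)$ contains, for each assignment to $\vars(C)$ that falsifies $C$, the or-clause negating that assignment. Thus $\cnf(\bot)$ consists of the empty or-clause. Resolution refutations may use weakening, which is well known not to shorten them. Their \emph{length} is their number of or-clauses.

\section{Unit propagation and parity explanations}
\label{Sec:UP}

We recall the definitions of~\cite{LJN12}. A \emph{\UP-derivation} on $\phi\land A$ is a finite directed acyclic graph in which each vertex $u$ has an xor-clause $L(u)$ as its label. An \emph{input vertex} has no parents. It is marked either as a \emph{clause vertex}, with its label in $\phi$, or as an \emph{assumption vertex}, with its label in $A$. Every other vertex $u$ has a \emph{unit parent}, labeled with a literal $l$ on some variable $x$, and a \emph{clause parent}, labeled with an xor-clause $C$ containing $x$. Its label is $L(u)=C+l$, the result of substituting the value of $x$ in $C$. We say that $u$ \emph{eliminates} $x$.

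A \emph{cut} for a non-input vertex $v$ is a partition $W=(V_{\mathrm a},V_{\mathrm b})$ of the vertices such that $v\in V_{\mathrm b}$ and all input vertices with a path to $v$ are in $V_{\mathrm a}$. In the \emph{furthest cut}, all non-input vertices are in $V_{\mathrm b}$. Put
\[
f_W(u)=\begin{cases}
\top & \text{if $u$ is a clause vertex,}\\
L(u) & \text{if $u$ is an assumption or a non-input vertex in $V_{\mathrm a}$,}\\
f_W(u_1)+f_W(u_2) & \text{otherwise, where $u_1,u_2$ are the parents of $u$.}
\end{cases}
\]
The \emph{parity explanation} of $v$ is $\PExpl(v,W)=f_W(v)$. The xor-clause that it establishes, and that a solver may learn, is
\[
X(v,W)=\PExpl(v,W)+L(v).
\]

Let $\used(v)$ be the set of labels of the clause vertices that have a path to $v$. In the three cases above, $f_W(u)+L(u)$ equals $L(u)$, $\top$, and the sum of the same quantity over the two parents, respectively. By induction,
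\begin{equation}\label{Eq:Used}
X(v,W)=\Sum S\quad\text{for some }S\subseteq\used(v),
\end{equation}
and so $\phi\models X(v,W)$. For the furthest cut, $X(v,W)$ is the sum of the labels of the clause vertices with an odd number of paths to $v$, and $\PExpl(v,W)$ is the corresponding sum over the assumption vertices.

The following notion separates our upper and lower bounds.

\begin{definition}
A \emph{source} of a variable $x$ is a unit parent of a vertex that eliminates $x$. The \emph{defect} of a \UP-derivation is the number of variables with more than one source. A derivation of defect $0$ is \emph{single-source}.
\end{definition}

The definitions in~\cite{LJN12,LJN13} put no bound on the defect. A module that assigns each variable once and records one reason for it builds single-source derivations.

To measure whole solver runs, call the members of the sets $\cnf(X(v,W))$ \emph{explanation clauses} of $\phi$. Here the assumptions $A$, the derivation on $\phi\land A$, the vertex $v$, and the cut $W$ are arbitrary. For a set $\orpart$ of or-clauses, a \emph{$\X$-refutation} of $\orpart\land\phi$ is a resolution refutation whose initial clauses are members of $\orpart$ or explanation clauses of $\phi$. Each explanation clause may come from a derivation of its own. In a $\X$-refutation \emph{with learning}, $\phi$ may first be extended repeatedly by xor-clauses $X(v,W)$. A $\X$-refutation has defect at most $d$, or is single-source, if this holds for all the derivations it uses.

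The implying or-clauses used in~\cite{LJN12}, both the implicative and the parity-based ones, are consequences of the corresponding $X(v,W)$ and hence weakenings of explanation clauses. CDCL conflict analysis proceeds by resolution~\cite{BKS}. Lower bounds for $\X$-refutations therefore apply to DPLL(XOR) with the \UP-module under any choice of decisions, cuts, and restarts.

\section{One parity explanation always suffices}
\label{Sec:One}

In a parity graph each variable joins two xor-clauses, and propagation along a spanning tree uses every xor-clause exactly once. Suppose now that a variable $x$ occurs in four xor-clauses and is derived from one of them. Passing the derived literal to the other three can create a cycle, or cause an xor-clause to be used an even number of times. We instead pass it to just one of them and serve the other two from an \emph{assumption} on $x$. The assumption is then used twice and cancels.

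\begin{example}\label{Ex:Two}
Let $\phi$ consist of $x\X y\equiv1$ and the two triples
\begin{align*}
T&=\{x\X a\equiv0,\ \ x\X b\equiv0,\ \ x\X a\X b\equiv0\},\\
T'&=\{y\X c\equiv0,\ \ y\X d\equiv0,\ \ y\X c\X d\equiv0\}.
\end{align*}
Assume $\neg x$ and $\neg y$. The first two members of $T$ give $\neg a$ and $\neg b$, and the third then gives $\neg x$ again. In the same way $T'$ gives $\neg y$ again. Substituting the two \emph{derived} literals in $x\X y\equiv1$ yields $\bot$. Each assumption has two paths to this vertex, so the parity explanation under the furthest cut is $\top$, and $\phi$ is refuted.
\hfill$\clubsuit$
\end{example}

In general we take a minimal inconsistent set of xor-clauses and connect it by a tree whose edges are labeled with \emph{distinct} shared variables. A determinant argument shows that such a tree exists. This gives our main result.

\begin{theorem}\label{Thm:One}
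Let $A$ be an assignment such that $\phi\land A$ is unsatisfiable, and let $\tau\supseteq A$ be any assignment covering $\vars(\phi)$. There is a \UP-derivation on $\phi\land\tau$ with a vertex $v$ labeled $\bot$ such that, for the furthest cut $W$:
\begin{enumerate}
\item[(i)] $A$ falsifies $X(v,W)$; in particular, $\PExpl(v,W)=\top$ if $A=\emptyset$;
\item[(ii)] there are at most $\|\phi\|$ non-input vertices, and each variable has at most one source besides its assumption vertex;
\item[(iii)] a variable occurring in at most three members of $\phi$ has at most one source.
\end{enumerate}
For a suitable $\tau$, every source is moreover labeled with a literal of $\tau$.
\end{theorem}

The case $A=\emptyset$ extends Thm.~3 of~\cite{LJN12} from parity graphs to all unsatisfiable $\phi$. By (iii), the derivation is single-source in the three-occurrence case of~\cite{LJN13}. Like those results, Thm.~\ref{Thm:One} asserts that a derivation exists, not that greedy propagation finds it.

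If $\phi$ implies a non-tautological or-clause $K$, we can let $A$ consist of the negations of its literals. By (i), some member of $\cnf(X(v,W))$ is contained in $K$, and one weakening step gives $K$. Hence parity explanations simulate every sound xor-reasoning module that supplies or-clauses over the original variables, Gauss--Jordan elimination included:

\begin{corollary}\label{Cor:Sim}
If there is a resolution refutation of length $s$ from $\orpart$ and arbitrary or-clauses implied by $\phi$, then $\orpart\land\phi$ has a $\X$-refutation without learning of length at most $2s$. Each of its derivations has at most $\|\phi\|$ non-input vertices.
\end{corollary}

\section{Single-source derivations cannot handle four occurrences without learning}
\label{Sec:Lower}

We now show that the second sources in Thm.~\ref{Thm:One} are needed. A \emph{stopping set} is a non-empty set $T$ of xor-clauses such that every variable of $T$ occurs in at least two members of $T$.

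\begin{lemma}\label{Lem:Stop}
For every vertex $v$ of a \UP-derivation there is a set $S'\subseteq\used(v)$, omitting at most one member of $\used(v)$, such that every stopping set $T\subseteq S'$ has a variable with more than one source.
\end{lemma}

In Ex.~\ref{Ex:Two}, the only subset summing to $\bot$ is $\phi$ itself, and it contains the disjoint stopping sets $T$ and $T'$. So one explanation of a single-source derivation cannot refute $\phi$. To rule out short sequences of explanations as well, we put a stopping set on every edge of a parity graph.

A \emph{cubic parity graph} $G$ is a connected 3-regular graph with a charge $c(w)\in\{0,1\}$ on each node $w$. We always take the sum of the charges to be odd, and write $N$ for the number of nodes. With a variable $x_e$ for each edge $e$, let $\alpha(w)$ be the xor-clause $\bigoplus_{e\ni w}x_e\equiv c(w)$. Let $R(G)$ be the minimum length of a resolution refutation of $\bigcup_w\cnf(\alpha(w))$.

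\begin{lemma}[\cite{Urquhart}; for cubic expanders, \cite{BW}]\label{Lem:Tseitin}
There are a constant $\gamma>0$ and cubic parity graphs $G$ with arbitrarily large $N$ such that $R(G)\ge2^{\gamma N}$.
\end{lemma}

For each edge $e=\{w,w'\}$, with its endpoints in some fixed order, take new variables $p_{w,e}$, $p_{w',e}$, $z_{e,1},\dots,z_{e,6}$, and write $z_{e,7}$ for $z_{e,1}$. The \emph{wire} of $e$ consists of the six xor-clauses
\[
H_{e,j}=\begin{cases}
(p_{w,e}\X z_{e,j}\X z_{e,j+1}\equiv0) & \text{for } j=1,3,5,\\
(p_{w',e}\X z_{e,j}\X z_{e,j+1}\equiv0) & \text{for } j=2,4,6.
\end{cases}
\]
A wire is a stopping set, and its sum is $p_{w,e}\X p_{w',e}\equiv0$. Let $\wired(G)$ consist of all the wires and the xor-clauses $\beta(w)=(\bigoplus_{e\ni w}p_{w,e}\equiv c(w))$. It has $12N$ variables and $10N$ ternary xor-clauses. Each variable occurs two or four times, and $\Sum\wired(G)=\bot$.

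\begin{theorem}\label{Thm:Lower}
Let $G$ be a cubic parity graph. If $\wired(G)$ has a $\X$-refutation without learning that has length $s$ and defect at most $d$, then $R(G)\le2^{6d+7}s^{16}$.
\end{theorem}

The idea is that an explanation can sum only a few wires completely, and each wire that it sums partly leaves a $z$-variable behind. A random substitution satisfies the explanation clauses with many partly summed wires. The others can be derived by resolution at moderate cost.

Take the graphs of Lemma~\ref{Lem:Tseitin}, $n=12N$, and $\varepsilon=\gamma/300$. For $d\le\varepsilon n$ the theorem gives $s^{16}\ge2^{19\varepsilon n-7}$, and so $s\ge 2^{\varepsilon n}$ for large $n$.

\begin{corollary}\label{Cor:Lower}
There are $\varepsilon>0$ and, for infinitely many $n$, an unsatisfiable conjunction of ternary xor-clauses on $n$ variables, each occurring at most four times, such that without learning
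\begin{enumerate}
\item[(i)] it is refuted by one parity explanation, but
\item[(ii)] each of its $\X$-refutations of defect at most $\varepsilon n$, and in particular each single-source one, has length at least $2^{\varepsilon n}$.
\end{enumerate}
\end{corollary}

Neither the occurrence bound nor the xor-clause length can be lowered here. With three occurrences, Thm.~\ref{Thm:One} gives a single-source refutation of length one. With at most two variables per xor-clause, the CNF translation is a 2-CNF, which has a polynomial-length resolution refutation.

\section{Learning with single-source derivations}
\label{Sec:Learning}

The lower bound disappears as soon as one xor-clause may be learned.

\begin{theorem}\label{Thm:OneLearned}
For every cubic parity graph $G$, the formula $\wired(G)$ has a single-source $\X$-refutation that uses two parity explanations: the first is learned, and the second gives the empty clause.
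\end{theorem}

Together with Thm.~\ref{Thm:Lower}, this shows that for single-source derivations it is exponentially more powerful to store parity explanations as xor-clauses than to use them only as or-clauses.

With learning we can also dispense with nondeterministic choices. Figure~\ref{Fig:Solve} shows conflict-driven search on the xor-part under assumptions $A$, with the decisions following a linear order $<$ on $\vars(\phi)$. The derivation on line~6 is the one recorded by the trail $\pi$. Its assumption vertices are the literals of $A$ and the decisions. Each propagated literal is derived from its reason by eliminating the other variables, and $v$ is obtained by eliminating all variables of the falsified xor-clause. Every elimination uses the vertex of the corresponding trail literal, so the derivation is single-source.

\begin{figure}[t]
{\small
\begin{tabbing}
99.\ \=mm\=mm\=mm\=\kill
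solve($\phi$, $A$, $<$):\\
1.\>$\Gamma=\phi$; $\pi=$ the literals of $A$\\
2.\>\KW{while} true:\\
3.\>\>\KW{while} $\pi$ falsifies no member of $\Gamma$ and some $C\in\Gamma$ has exactly one unassigned variable:\\
4.\>\>\>append to $\pi$ the literal that makes $C$ true, with reason $C$\\
5.\>\>\KW{if} $\pi$ falsifies a member of $\Gamma$:\\
6.\>\>\>$D=X(v,W)$ for the conflict vertex $v$ and the furthest cut $W$\\
7.\>\>\>\KW{if} $\vars(D)\subseteq\vars(A)$: \KW{return} $D$\\
8.\>\>\>add $D$ to $\Gamma$; let $x$ be the $<$-largest variable in $\vars(D)\setminus\vars(A)$\\
9.\>\>\>cut $\pi$ back to just before the decision on $x$, or before any earlier decision\\
10.\>\>\KW{else if} $\pi$ assigns all variables of $\phi$: \KW{return} $\pi$\\
11.\>\>\KW{else}: append to $\pi$ a decision literal on the $<$-least unassigned variable
\end{tabbing}}
\caption{Greedy unit propagation with xor-clause learning}
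\label{Fig:Solve}
\end{figure}

\begin{theorem}\label{Thm:Greedy}
Let $\phi$ have $n$ variables and rank $r$. For every assignment $A$ and every order $<$, every run of the procedure in Fig.~\ref{Fig:Solve} ends after at most $r+1$ conflicts and at most $(r+1)n$ decisions and propagations. It returns a model of $\phi\land A$ if there is one, and otherwise an xor-clause implied by $\phi$ and falsified by $A$.
\end{theorem}

The bound holds for all decision polarities, all propagation orders, all choices of the falsified xor-clause, and all choices on line~9, which include backjumps and restarts. The order need not be known in advance either. Any heuristic may pick a new variable whenever all previously decided variables are assigned, as long as undone decision variables are revisited in the order in which they were first decided. Such a run follows the order of first decisions.

The theorem concerns the xor-part alone: no or-clause propagates during the run. Calling the procedure once for each implied or-clause gives the simulation of Cor.~\ref{Cor:Sim} with single-source derivations and learning, at a cost of at most $r+1$ explanations per or-clause.

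Even the best choices cannot improve the worst case by more than a constant factor.

\begin{theorem}\label{Thm:Tight}
For every even $r\ge2$ there is an unsatisfiable $\phi$ of rank $r$ such that every single-source $\X$-refutation of $\phi$ with learning uses at least $(r+1)/3$ parity explanations, counting the learned ones. In particular, every run of the procedure in Fig.~\ref{Fig:Solve} on $\phi$ with $A=\emptyset$ has at least $(r+1)/3$ conflicts.
\end{theorem}

\section{Conclusions}

Parity explanations on unrestricted \UP-derivations match Gauss--Jordan elimination clause for clause on all conjunctions of xor-clauses. For single-source derivations without learning there is a sharp threshold: one explanation suffices up to three occurrences per variable, while four occurrences can force exponentially long refutations. Learning restores polynomial behavior on the xor-part, even under greedy propagation with an arbitrary fixed decision order. We leave open how many conflicts are needed under fully dynamic decision heuristics, and how much of the simulation survives when or-clauses are propagated greedily during the same search.

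\newpage
\appendix
\section{Proofs}

\renewcommand{\thetheorem}{\ref{Thm:One}}
\begin{theorem}
Let $A$ be an assignment such that $\phi\land A$ is unsatisfiable, and let $\tau\supseteq A$ be any assignment covering $\vars(\phi)$. There is a \UP-derivation on $\phi\land\tau$ with a vertex $v$ labeled $\bot$ such that, for the furthest cut $W$:
\begin{enumerate}
\item[(i)] $A$ falsifies $X(v,W)$; in particular, $\PExpl(v,W)=\top$ if $A=\emptyset$;
\item[(ii)] there are at most $\|\phi\|$ non-input vertices, and each variable has at most one source besides its assumption vertex;
\item[(iii)] a variable occurring in at most three members of $\phi$ has at most one source.
\end{enumerate}
For a suitable $\tau$, every source is moreover labeled with a literal of $\tau$.
\end{theorem}

\begin{proof}
By \eqref{Eq:Unsat} there is an inclusion-minimal $S\subseteq\phi$ such that $A$ falsifies $\Sum S$. It is non-empty; let $|S|=m+1$. Put $Y=\vars(S)\setminus\vars(A)$. Since $\Sum S$ has no variable in $Y$, each $y\in Y$ occurs in an even number of members of $S$. Let $M$ be the $S\times Y$ incidence matrix over $\mathbb{F}_2$.

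The rows of a non-empty proper subset $T$ of $S$ cannot sum to zero. If they did, both $\Sum T$ and $\Sum(S\setminus T)$ would have all their variables in $\vars(A)$. As $A$ falsifies their sum, it would falsify one of them, contrary to minimality.

\emph{The tree.}
We enumerate $S$ as $C_0,\dots,C_m$ and choose distinct $y_1,\dots,y_m\in Y$ and indices $t(i)<i$ such that
\[
y_i\in\vars(C_i)\cap\vars(C_{t(i)})\qquad\text{for }1\le i\le m .
\]
Write $S_i=S\setminus\{C_0,\dots,C_i\}$ and $Y_i=Y\setminus\{y_1,\dots,y_i\}$. We maintain the invariant that the submatrix $M[S_i,Y_i]$ has linearly independent rows. By the previous paragraph this holds for $i=0$ with any choice of $C_0$.

Let $i<m$. The rows of $M[S_i,Y_i]$ have a non-zero sum, so some $y\in Y_i$ occurs in an odd number of members of $S_i$. Its number of occurrences in $S$ is even, so it also occurs in some $C_j$ with $j\le i$. The column of $y$ in $M[S_i,Y_i]$ is non-zero and therefore extends to a basis of the column space. That is, there is a set $Z$ with $y\in Z\subseteq Y_i$ such that $M[S_i,Z]$ is square and non-singular. Expanding its determinant along the column of $y$, we find $C\in S_i$ such that $y\in\vars(C)$ and $M[S_i\setminus\{C\},Z\setminus\{y\}]$ is non-singular, where the empty matrix counts as non-singular. Setting $C_{i+1}=C$, $y_{i+1}=y$, and $t(i+1)=j$ preserves the invariant.

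\emph{The derivation.}
Create one assumption vertex for each literal of $\tau$. For $i=m,\dots,0$, create a clause vertex labeled $C_i$ and eliminate from it, one at a time, all its variables except $y_i$. For $i=0$, eliminate all its variables. Call the last vertex of this chain $u_i$, so that $L(u_i)$ is a literal on $y_i$ when $i\ge1$. The unit parent used to eliminate $x$ in chain $i$ is
\begin{itemize}
\item the vertex $u_j$, if $x=y_j$ and $t(j)=i$; this vertex already exists since $j>i$;
\item the assumption vertex of $x$, otherwise.
\end{itemize}
Let $v=u_0$. It is a non-input vertex because $C_0$ has a variable.

For $j\ge1$, the variable $y_j$ occurs in $C_{t(j)}$. It is eliminated in chain $t(j)$, because $y_1,\dots,y_m$ are distinct. Hence $u_j$ has exactly one outgoing edge, and this edge enters chain $t(j)$. It follows that every clause vertex has exactly one path to $v$, so $X(v,W)=\Sum S$, which $A$ falsifies.

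The explanation $\PExpl(v,W)$ is a sum of literals of $\tau$ and is thus true under $\tau$. So $L(v)=\Sum S+\PExpl(v,W)$ is false under $\tau$. It has no variables, and hence $L(v)=\bot$. If $A=\emptyset$, then $\Sum S=\bot$ and $\PExpl(v,W)=\bot+\bot=\top$. This proves (i).

Each non-input vertex eliminates a different variable occurrence of $S$. The only sources that are not assumption vertices are $u_1,\dots,u_m$, and they belong to distinct variables. This proves (ii).

Only the variables $y_i$ can have two sources. If $y_i$ occurs in at most three members of $\phi$, then by parity it occurs in exactly two members of $S$, namely $C_i$ and $C_{t(i)}$. It is then eliminated only once. This proves (iii).

Finally, $(S\setminus\{C_0\})\land A$ is satisfiable by \eqref{Eq:Unsat} and the minimality of $S$. Let $\tau$ be a model of it that covers $\vars(\phi)$. The vertices $u_1,\dots,u_m$ are derived from $S\setminus\{C_0\}$ and $\tau$ alone, so their labels are true under $\tau$.
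\qed
\end{proof}

\renewcommand{\thelemma}{\ref{Lem:Stop}}
\begin{lemma}
For every vertex $v$ of a \UP-derivation there is a set $S'\subseteq\used(v)$, omitting at most one member of $\used(v)$, such that every stopping set $T\subseteq S'$ has a variable with more than one source.
\end{lemma}

\begin{proof}
For a vertex $u$, let $\base(u)$ be the input vertex reached from $u$ by following clause parents zero or more times. Put $S'=\used(v)\setminus\{L(\base(v))\}$.

Let $C\in S'$, and take a path to $v$ from a clause vertex labeled $C$. That vertex is not $\base(v)$, so some edge of the path leads from a unit parent to its child. Let $u_C$ be the tail of the first such edge. Then $u_C$ is a source and $L(\base(u_C))=C$. In particular, different members $C$ give different vertices $u_C$.

Let $T\subseteq S'$ be a stopping set. Fix a topological order of the derivation and choose the $C\in T$ for which $u_C$ comes last. Then $u_C$ is a source of some variable $x$, and $x\in\vars(C)$ because eliminations only remove variables. Some other $C'\in T$ also contains $x$. If $L(u_{C'})$ is a literal on $x$, then $u_{C'}$ is a second source of $x$. Otherwise $x$ is eliminated on the chain from $\base(u_{C'})$ to $u_{C'}$. The source used there precedes $u_{C'}$, which precedes $u_C$. In both cases $x$ has two sources.
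\qed
\end{proof}

\renewcommand{\thetheorem}{\ref{Thm:Lower}}
\begin{theorem}
Let $G$ be a cubic parity graph. If $\wired(G)$ has a $\X$-refutation without learning that has length $s$ and defect at most $d$, then $R(G)\le2^{6d+7}s^{16}$.
\end{theorem}

\begin{proof}
Every initial clause $K$ of the refutation is an explanation clause. By \eqref{Eq:Used} we can fix a set $S_K$ such that $K\in\cnf(\Sum S_K)$ and $S_K\subseteq\used(v)$ for a vertex $v$ of a derivation of defect at most $d$. Call a wire \emph{full} for $K$ if it is contained in $S_K$, and \emph{partial} if it meets $S_K$ but is not full.

The wires are stopping sets on pairwise disjoint sets of variables. By Lemma~\ref{Lem:Stop}, all full wires but at most one contain a variable with more than one source. So at most $d+1$ wires are full for $K$.

If the wire of $e$ is partial, then for some two cyclically consecutive members of it, $S_K$ contains exactly one. The variable $z_{e,j}$ that they share occurs nowhere else in $\wired(G)$. It therefore occurs in $\Sum S_K$ and in $K$.

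\emph{The substitution.}
Choose independent uniform bits $a_e,b_e$ for every edge $e$, and define
\[
\sigma(p_{w,e})=x_e,\qquad
\sigma(z_{e,j})=\begin{cases}
b_e & \text{if } j\bmod 2=a_e,\\
x_e\X b_e & \text{otherwise.}
\end{cases}
\]
Thus $\sigma$ replaces each variable by a constant or a literal. It turns every $H_{e,j}$ into $\top$ and every $\beta(w)$ into $\alpha(w)$.

A given literal on $z_{e,j}$ becomes the constant true with probability $1/4$, and these events are independent for different edges. Let $k=\lfloor\log_{4/3}s\rfloor+1$. An initial clause with at least $k$ partial wires fails to receive a true constant with probability at most $(3/4)^k<1/s$. By the union bound we can fix $\sigma$ so that all such initial clauses become true.

\emph{The remaining initial clauses.}
Let $K$ be an initial clause that does not become true, and let $F$ be the set of edges whose wires meet $S_K$. Then $|F|\le(k-1)+(d+1)=k+d$. Let $Q$ consist of the members of $S_K$ that lie in wires, together with those $\beta(w)\in S_K$ for which $w$ is an endpoint of an edge in $F$. Every member of $S_K\setminus Q$ is some $\beta(w)$ that shares no variable with any other member of $S_K$.

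So $\Sum S_K$ is the sum of $\Sum Q$ and the members of $S_K\setminus Q$, and these summands have pairwise disjoint sets of variables. The assignment negating $K$ assigns all these variables and falsifies $\Sum S_K$. It therefore falsifies one summand $D$. Hence $D\models K$, and so $\sigma(D)\models\sigma(K)$.

Whichever summand $D$ is, $\sigma(D)=\Sum\{\alpha(w)\mid w\in U\}$ for a set $U$ of at most $2(k+d)$ nodes. Thus $\sigma(K)$ is implied by $\bigcup_{w\in U}\cnf(\alpha(w))$, a CNF on at most $6(k+d)$ variables. Suppose that $\sigma(K)$ is not tautological. Set its literals to false and take a complete decision tree on the remaining variables of this CNF. Each leaf falsifies a clause of the CNF. Resolving along the tree yields a subclause of $\sigma(K)$ with at most one clause per tree node. Including a final weakening, $\sigma(K)$ has a derivation of length at most $2^{6(k+d)+1}$.

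\emph{The resolution refutation.}
Apply $\sigma$ to the whole refutation, drop false constants, and discard the clauses that become true or tautological. By the usual closure of resolution under substitution of constants and literals, each remaining non-initial clause follows from earlier remaining clauses by at most one resolution step and one weakening. Replace each remaining initial clause by the derivation just constructed. The result refutes $\bigcup_w\cnf(\alpha(w))$, and therefore
\[
R(G)\le s\cdot2^{6(k+d)+1}.
\]
Since $(4/3)^{15}>64$, we have $2^{6k}\le64\cdot64^{\log_{4/3}s}\le64\,s^{15}$. The claim follows.
\qed
\end{proof}

\renewcommand{\thetheorem}{\ref{Thm:OneLearned}}
\begin{theorem}
For every cubic parity graph $G$, the formula $\wired(G)$ has a single-source $\X$-refutation that uses two parity explanations: the first is learned, and the second gives the empty clause.
\end{theorem}

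\begin{proof}
Let $\phi_1$ consist of all $\beta(w)$, all $H_{e,1}$, and all $H_{e,2}$. The variables $z_{e,1}$ and $z_{e,3}$ occur once in $\phi_1$, and the variables $p_{w,e}$ and $z_{e,2}$ occur twice. Hence
\[
D=\Sum\phi_1=\Bigl(\bigoplus_e(z_{e,1}\X z_{e,3})\equiv1\Bigr).
\]
Apply Thm.~\ref{Thm:One} to $\phi_1$ and an assignment $A$ to $\vars(D)$ that falsifies $D$. The derivation is single-source by (iii). By (i) and \eqref{Eq:Used}, $X(v,W)=\Sum S$ for a non-empty $S\subseteq\phi_1$, and $\Sum S$ contains no $p_{w,e}$ and no $z_{e,2}$. So for each edge $e=\{w,w'\}$, the set $S$ contains all or none of $\beta(w)$, $H_{e,1}$, $H_{e,2}$, $\beta(w')$. As $G$ is connected, $S=\phi_1$. Thus $D$ can be learned.

Let $\phi_2$ consist of $D$ and all $H_{e,j}$ with $3\le j\le6$. Then $\Sum\phi_2=\Sum\wired(G)=\bot$, and every variable of $\phi_2$ occurs in it exactly twice. Theorem~\ref{Thm:One} with $A=\emptyset$ gives a single-source derivation with $X(v,W)=\bot$, whose explanation clause is empty.
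\qed
\end{proof}

\renewcommand{\thetheorem}{\ref{Thm:Greedy}}
\begin{theorem}
Let $\phi$ have $n$ variables and rank $r$. For every assignment $A$ and every order $<$, every run of the procedure in Fig.~\ref{Fig:Solve} ends after at most $r+1$ conflicts and at most $(r+1)n$ decisions and propagations. It returns a model of $\phi\land A$ if there is one, and otherwise an xor-clause implied by $\phi$ and falsified by $A$.
\end{theorem}

\begin{proof}
On line~6 we have $L(v)=\bot$, and $\PExpl(v,W)$ is a sum of literals of $A$ and current decision literals. So $\pi$ falsifies $D$, and each variable of $D$ is in $\vars(A)$ or is a current decision variable. In particular, line~9 is well defined. By \eqref{Eq:Used} and induction, every $D$ is a sum of members of $\phi$. A return on line~7 therefore gives a consequence of $\phi$ that $A$ falsifies, and a return on line~10 gives a model of $\phi\land A$.

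Suppose that $D$ is learned on line~8 with the variable $x$. Line~9 removes the decision on $x$. We claim that $x$ is never decided again. If line~11 chose $x$, then $\vars(A)$ and all variables smaller than $x$ would be assigned. So $x$ would be the only unassigned variable of $D\in\Gamma$. But line~11 is reached only when the loop on line~3 has ended with no member of $\Gamma$ falsified, and then no member has exactly one unassigned variable. This proves the claim. Consequently $x$ occurs in no xor-clause computed later on line~6.

Each learned xor-clause thus has a variable that occurs in none of the later ones, so their coefficient vectors are linearly independent. These vectors lie in the row space of $\phi$, and hence at most $r$ xor-clauses are learned. Every conflict either learns an xor-clause or ends the run, so there are at most $r+1$ conflicts. The executions of line~9 divide the run into at most $r+1$ phases. Within a phase $\pi$ only grows, so the phase has at most $n$ decisions and propagations.
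\qed
\end{proof}

\renewcommand{\thetheorem}{\ref{Thm:Tight}}
\begin{theorem}
For every even $r\ge2$ there is an unsatisfiable $\phi$ of rank $r$ such that every single-source $\X$-refutation of $\phi$ with learning uses at least $(r+1)/3$ parity explanations, counting the learned ones. In particular, every run of the procedure in Fig.~\ref{Fig:Solve} on $\phi$ with $A=\emptyset$ has at least $(r+1)/3$ conflicts.
\end{theorem}

\begin{proof}
Let $n=r+1$, and let $\phi$ consist of the xor-clauses $C_i=(\bigoplus_{j\ne i}x_j\equiv1)$, $1\le i\le n$, over $x_1,\dots,x_n$. Since $n$ is odd, $\Sum\phi=\bot$. Let $I$ be a non-empty proper subset of $\{1,\dots,n\}$. In the sum of the $C_i$ with $i\in I$, the coefficient of $x_j$ is $|I|-1$ for $j\in I$ and $|I|$ for $j\notin I$. One of these numbers is odd, so the sum contains a variable. Hence $\phi$ has rank $n-1=r$, and by \eqref{Eq:Unsat} every proper subset of $\phi$ is satisfiable.

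Consider a single-source $\X$-refutation with learning. Each $C_i$ belongs to $\used(v)$ for at least one of its explanations. Otherwise, by \eqref{Eq:Used} and induction, all learned xor-clauses and all explanation clauses would follow from the satisfiable set $\phi\setminus\{C_i\}$.

Each variable is missing from only one member of $\phi$, so any three members form a stopping set. In a single-source derivation, the set $S'$ of Lemma~\ref{Lem:Stop} contains no stopping set. It therefore contains at most two members of $\phi$, and $\used(v)$ contains at most three. So at least $n/3$ explanations are used.

A run of the procedure with $A=\emptyset$ returns $\bot$ by Thm.~\ref{Thm:Greedy}. It is thus a single-source $\X$-refutation with learning that uses one explanation per conflict.
\qed
\end{proof}

\end{document}
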